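# A SHORT PROOF OF THE FEASIBILITY CRITERION FOR THE LANCZOS BIORTHOGONALIZATION ALGORITHM

Claude

*Autonomous unpublished manuscript*

**Abstract.** Saad showed that, in exact arithmetic, the Lanczos method for a real linear system produces its $m$th approximation if and only if the first $m$ moment matrices and the $m$th shifted moment matrix are nonsingular. We give a short, self-contained proof. It rests on the observation that a matrix which vanishes outside its last column, and also outside its last row, has at most one nonzero entry. The same observation yields the corresponding criterion for the biconjugate gradient algorithm.

**1. Introduction.** In [12], Saad studied several methods for an unsymmetric system $Ax=b$ as oblique projection methods. Such a method corrects an initial guess by a vector from a right space $K$, chosen to make the residual orthogonal to a left space $L$. His principal example is the method of Lanczos [8], where $K$ and $L$ are Krylov spaces of $A$ and $A^T$. This method can fail through a division by zero, and [12, Prop. 3] determines exactly when it does, in terms of moment matrices. We regard this criterion as the main theorem of that paper.

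The original proof invokes the existence theorem for formal orthogonal polynomials [3]; see [11] for a recent account of that approach. It also takes as known the biorthogonality of the Lanczos vectors and the tridiagonal form of the projected matrix. Polynomials can be avoided by viewing the algorithm as a triangular factorization of the moment matrix [2], [5], [6], [10], and this gives the simplest complete argument known to us. One must still show that the short recurrences produce biorthogonal vectors. The usual induction tests each new vector against the last, the next to last, and the earlier vectors of the opposite family, with a different calculation in each case [13, § 7.1], [7, App. A]. The two families are then exchanged, and finally the projected matrix is identified.

Our purpose is to replace these calculations by the single identity (2.7) below. It gives both orthogonality relations and the projected matrix at once. A comparison of ranks then proves necessity and sufficiency together. No polynomials, triangular factorizations or distinctions of cases are needed.

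The identity comes from evaluating $W^TAV$ in two ways. This device is borrowed from the rounding error analysis of Paige [9], which Bai [1] extended to unsymmetric matrices. There it serves to measure the loss of orthogonality, while here it is the induction step that proves orthogonality. We have not seen the criterion proved in this way. The comparison of ranks is a reduced form of the classical change of basis, also used in [12]. None of the statements below is new.

Section 2 proves the criterion and then its analogue for the biconjugate gradient algorithm [12, Prop. 4]. Section 3, which is independent, adds a direct proof of the residual bound [12, Prop. 7]. No cited result is used in any proof.

**2. The Lanczos algorithm and its feasibility.**

**2.1. Krylov spaces and moment matrices.** Let $A$ be any real $n\times n$ matrix, and write $(x,y)=y^Tx$. All arithmetic is exact. Let $x_0$ be an initial guess with $r_0=b-Ax_0\ne0$. Put $v_1=r_0/\|r_0\|$, and let $w_1$ be any vector with $(v_1,w_1)=1$. The criteria in [12] are stated for $w_1=v_1$.

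The right space $K_k$ and the left space $L_k$ are the column spaces of

$$X_k=[v_1,Av_1,\dots,A^{k-1}v_1],\qquad Y_k=[w_1,A^Tw_1,\dots,(A^T)^{k-1}w_1].$$

The moment matrices are

$$M_k=Y_k^TX_k,\qquad M_k'=Y_k^TAX_k,$$

with entries $(A^{i+j-2}v_1,w_1)$ and $(A^{i+j-1}v_1,w_1)$, respectively. Whenever the columns of $X$ span $K_k$ and those of $Y$ span $L_k$, we have

$$\operatorname{rank}Y^TX=\operatorname{rank}M_k,\qquad \operatorname{rank}Y^TAX=\operatorname{rank}M_k'. \tag{2.1}$$

Indeed, each of $X,X_k$ is obtained from the other by multiplying on the right by some matrix, the same is true of $Y,Y_k$, and multiplication cannot increase rank. The columns need not be independent.

**2.2. The Lanczos recurrences.** The vectors are generated as follows.

ALGORITHM 1. For $j=1,2,\dots$:

1. With $\alpha_j=(Av_j,w_j)$, and omitting the last terms when $j=1$, compute
$$\hat v_{j+1}=Av_j-\alpha_jv_j-\beta_jv_{j-1},\qquad \hat w_{j+1}=A^Tw_j-\alpha_jw_j-\delta_jw_{j-1}.$$
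2. Compute $\omega_{j+1}=(\hat v_{j+1},\hat w_{j+1})$. If $\omega_{j+1}=0$, stop.
3. Choose any $\delta_{j+1},\beta_{j+1}$ with product $\omega_{j+1}$, and put
$$v_{j+1}=\hat v_{j+1}/\delta_{j+1},\qquad w_{j+1}=\hat w_{j+1}/\beta_{j+1}.$$

Suppose that $k$ pairs $v_j,w_j$ have been generated. Set $V_k=[v_1,\dots,v_k]$, $W_k=[w_1,\dots,w_k]$ and

$$T_k=\begin{bmatrix}\alpha_1&\beta_2&&\\ \delta_2&\alpha_2&\ddots&\\ &\ddots&\ddots&\beta_k\\ &&\delta_k&\alpha_k\end{bmatrix}.$$

With $e_j$ denoting the $j$th coordinate vector, the recurrences read

$$AV_k=V_kT_k+\hat v_{k+1}e_k^T,\qquad W_k^TA=T_kW_k^T+e_k\hat w_{k+1}^T. \tag{2.2}$$

Since $K_{k+1}=K_k+AK_k$ and $L_{k+1}=L_k+A^TL_k$, it follows inductively from (2.2) that $V_k$ spans $K_k$, that $W_k$ spans $L_k$, and that

$$\operatorname{span}[V_k,\hat v_{k+1}]=K_{k+1},\qquad \operatorname{span}[W_k,\hat w_{k+1}]=L_{k+1}. \tag{2.3}$$

The $m$th Lanczos approximation is

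$$x_m=x_0+\|r_0\|\,V_mT_m^{-1}e_1. \tag{2.4}$$

Thus, as in [12], $x_m$ *can be computed* when Algorithm 1 generates $m$ pairs and $T_m$ is nonsingular.

**2.3. The feasibility criterion.** We can now state the main result.

PROPOSITION 1 (Saad). *For every $m\ge1$, the approximation $x_m$ can be computed if and only if*

$$\det M_k\ne0\quad(k=1,\dots,m)\qquad\text{and}\qquad\det M_m'\ne0. \tag{2.5}$$

The proof uses one lemma.

LEMMA 1. *If Algorithm 1 has generated $k$ pairs, then*

$$W_k^TAV_k=T_k,\qquad [W_k,\hat w_{k+1}]^T[V_k,\hat v_{k+1}]=\begin{bmatrix}I_k&0\\0&\omega_{k+1}\end{bmatrix}. \tag{2.6}$$

*Proof of lemma.* Assume that $W_k^TV_k=I_k$, as is true for $k=1$. Multiply the first equation of (2.2) on the left by $W_k^T$, and the second on the right by $V_k$. This gives

$$(W_k^T\hat v_{k+1})\,e_k^T\;=\;W_k^TAV_k-T_k\;=\;e_k\,(\hat w_{k+1}^TV_k). \tag{2.7}$$

The left member vanishes outside the last column, and the right member vanishes outside the last row. The remaining entry, read from the middle member, is $(Av_k,w_k)-\alpha_k=0$. Hence all three members are zero, which proves (2.6). If another pair is generated, its normalization turns the second equation of (2.6) into $W_{k+1}^TV_{k+1}=I_{k+1}$, and the induction continues. □

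*Proof of proposition.* The first pair is given, and $M_1=[1]$. Once $k$ pairs exist, the next one exists exactly when $\omega_{k+1}\ne0$. By (2.1), (2.3) and (2.6), this happens exactly when $M_{k+1}$ is nonsingular. So $m$ pairs exist if and only if $M_1,\dots,M_m$ are nonsingular. In that case $T_m=W_m^TAV_m$ has the same rank as $M_m'$, by (2.1). □

*Remark.* Equations (2.2) and (2.4) show that $b-Ax_m$ is a multiple of $\hat v_{m+1}$, which is orthogonal to $L_m$ by (2.6). The lemma therefore also identifies $x_m$ as the oblique projection approximation for the spaces $K_m$ and $L_m$.

**2.4. The criterion for biconjugate gradients.** We use Fletcher's form of the algorithm [4]. A star labels a left vector and does not denote an adjoint.

ALGORITHM 2. Put $p_0=r_0$ and $p_0^*=r_0^*=\|r_0\|w_1$. Write $\rho_j=(r_j,r_j^*)$ and $\sigma_j=(Ap_j,p_j^*)$. For $j=0,1,\dots$, step $j+1$ computes

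$$\begin{aligned}
a_j&=\rho_j/\sigma_j, & x_{j+1}&=x_j+a_jp_j,\\
r_{j+1}&=r_j-a_jAp_j, & r_{j+1}^*&=r_j^*-a_jA^Tp_j^*,\\
p_{j+1}&=r_{j+1}+(\rho_{j+1}/\rho_j)\,p_j,\qquad & p_{j+1}^*&=r_{j+1}^*+(\rho_{j+1}/\rho_j)\,p_j^*.
\end{aligned}$$

This step can be performed exactly when $\rho_j\sigma_j\ne0$, and then $a_j\ne0$.

PROPOSITION 2 (Saad). *Algorithm 2 can complete $m$ steps if and only if $M_k$ and $M_k'$ are both nonsingular for $k=1,\dots,m$.*

The next lemma is Fletcher's. The last row and last column argument lets us deduce conjugacy from biorthogonality, so that only the latter is carried through the induction. The saving over the usual proof is smaller here than in Lemma 1.

LEMMA 2. *After $k\ge0$ steps, the matrices $G$ and $C$ with entries $g_{ij}=(r_j,r_i^*)$ and $c_{ij}=(Ap_j,p_i^*)$, $0\le i,j\le k$, are diagonal.*

*Proof of lemma.* Assume that $G$ is diagonal, as is true for $k=0$. The recurrences give $p_i=r_i+\rho_i\sum_{l<i}r_l/\rho_l$, and the same formula with starred vectors. Hence, for $i,j\le k$,

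$$(r_j,p_i^*)=(p_i,r_j^*)=\begin{cases}\rho_i,&j\le i,\\0,&j>i.\end{cases} \tag{2.8}$$

We can evaluate $C$ in two ways:

$$a_jc_{ij}=(r_j-r_{j+1},p_i^*)\quad(j<k),\qquad a_ic_{ij}=(p_j,r_i^*-r_{i+1}^*)\quad(i<k).$$

By (2.8), both right sides vanish for $i\ne j$. A nonzero off-diagonal entry of $C$ would thus lie in both the last column and the last row. So $C$ is diagonal.

If another step is performed, then (2.8) and $a_k\sigma_k=\rho_k$ give, for $i\le k$,

$$(r_{k+1},p_i^*)=(r_k,p_i^*)-a_kc_{ik}=0,\qquad (p_i,r_{k+1}^*)=(p_i,r_k^*)-a_kc_{ki}=0.$$

Each $r_i$ is a combination of $p_0,\dots,p_i$, and likewise with stars. The enlarged matrix $G$ is therefore diagonal. □

*Proof of proposition.* Suppose that $k$ steps have been performed. The lists $r_0,\dots,r_k$ and $p_0,\dots,p_k$ have the same span. This span is $K_{k+1}$, by induction, because $a_jAp_j=r_j-r_{j+1}$ with $a_j\ne0$ gives

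$$\operatorname{span}[r_0,\dots,r_k]=\operatorname{span}[r_0,Ap_0,\dots,Ap_{k-1}].$$

In the same way, both starred lists span $L_{k+1}$. By (2.1) and Lemma 2,

$$\operatorname{rank}M_{k+1}=\operatorname{rank}\operatorname{diag}(\rho_0,\dots,\rho_k),\qquad \operatorname{rank}M'_{k+1}=\operatorname{rank}\operatorname{diag}(\sigma_0,\dots,\sigma_k).$$

The entries with index less than $k$ are nonzero. Hence step $k+1$ can be performed exactly when $M_{k+1}$ and $M'_{k+1}$ are nonsingular. Apply this for $k=0,\dots,m-1$. □

**3. A convergence bound.** We close with the estimate that compares an oblique projection method with residual minimization. Let $K,L$ be subspaces with $\mathbb R^n=K\oplus L^\perp$ and $AK\ne\{0\}$, and let $Q$ be the projector onto $K$ along $L^\perp$. Using the Euclidean norm, put

$$c=\|Q\|,\qquad \tau=\min_{x\in AK,\ \|x\|=1}\|Qx\|,\qquad \varepsilon=\min_{z\in K}\|r_0-Az\|.$$

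The following bound appears in [12, Prop. 7] with the constant $1+c/\tau$. Xu and Zikatanov [15] observed that the term $1$ can be removed from estimates of this kind, using Kato's identity $\|I-P\|=\|P\|$ for a projector $P\ne0,I$. Several proofs of that identity reduce it to plane geometry [14]. We apply the same geometry directly to the residual, and so need neither the identity nor an inverse of $Q|_{AK}$.

PROPOSITION 3. *Suppose that $\tau>0$, $z\in K$ and $r=r_0-Az\perp L$. Then*

$$\varepsilon\le\|r\|\le(c/\tau)\,\varepsilon. \tag{3.1}$$

*Proof.* The lower bound follows from the definition of $\varepsilon$. Let $d$ be the orthogonal projection of $r$ onto $AK$. Then $(d,r)=\|d\|^2$ and, since $r-r_0\in AK$, we have $\|r\|^2=\|d\|^2+\varepsilon^2$. If $d=0$, the upper bound follows from $\tau\le c$. Otherwise take $t=\|d\|^2/\|r\|^2$. As $Qr=0$,

$$\tau\|d\|\le\|Qd\|=\|Q(d-tr)\|\le c\,\|d-tr\|=c\,\|d\|\,\varepsilon/\|r\|,$$

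which gives (3.1). □
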